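# Forcing DFA to Generalize without Negative Examples: A Triply Exponential Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Deterministic Finite Automaton (DFA) is inferred from positive examples, a bound $n$ on its number of states can make it accept more than the sample. We ask how many distinct examples guarantee that this bound implies the membership of even one unseen string.

Over a fixed alphabet of $k\ge2$ symbols, we show that the worst-case number is triply exponential: its triple logarithm is $(k-1)n\log n+O(n)$. This holds both for general and for prefix-closed languages, and gives the sample complexity of uniform generation for $n$-state DFAs. The same estimate applies to randomized learners that only have to name an unseen member of the target with probability above $n^{-1/31}$, although $k^{2n}$ examples suffice for probability $1/(2n)$. For a fixed infinite regular target, the worst-case number of examples needed to imply an unseen string is polynomial in $n$ if the target has polynomial growth, and triply exponential otherwise.

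**Keywords:** Grammatical Inference, Learning from Text, DFA, Distinguishing Strings, Language Generation, Closure Dimension.

## 1. Introduction

A model inferred from positive examples should tell us something about strings that have not been observed. Since regular languages cannot be identified from text (Gold, 1967), some assumption on the target is needed. Avellaneda and Petrenko (2019) bound its number of states by $n$ and look for a *simplest conjecture*, a DFA within the bound whose language is minimal among those containing the sample. The bound is what prevents the learner from merely storing the sample. There may be several simplest conjectures, and they call a string *distinguishing* if two conjectures disagree on it. An unseen string is thus known to be in the target exactly when it is not distinguishing. We study how large the sample must be to guarantee that such a string exists.

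Later work on this model concentrates on computing a conjecture (Roy et al., 2023; Bordais and Neider, 2025). Our question has instead been considered, for abstract classes, in the theory of language generation (Kleinberg and Mullainathan, 2024). Li et al. (2024) show that the number of examples after which a learner always produces unseen members of the target is given by the *closure dimension*, the largest size of a finite intersection of languages in the class. Kleinberg et al. (2026) show that the total number of mistakes can be much smaller. Flammarion et al. (2026) study the memory needed for generation from $n$-state DFAs.

The closest result is due to Arenas et al. (2025), who construct finite families of regular languages requiring a number of examples doubly exponential in the size of their description. For the class of all $n$-state DFAs, we know of no earlier lower bound beyond doubly exponential, whereas the product construction gives a triply exponential upper bound.

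We close this gap. Over a fixed alphabet of $k\ge2$ symbols, the largest size $D(n)$ of a sample for which every unseen string is distinguishing satisfies
$$\log\log\log D(n)=(k-1)n\log n+O(n).$$

The lower bound does not depend on asking for certainty. For large $n$, our sample comes with a distribution on simplest conjectures under which *every* unseen string is accepted with probability at most $n^{-1/31}$. Nor does it depend on an unusual target: every fixed regular language of exponential growth contains triply exponential samples that imply no unseen string. These are worst-case statements about the sample, since a favorable sample can imply new strings much earlier.

Our construction uses nested counters (Stockmeyer, 1974), the verification of computations by many automata (Kozen, 1977), and the checking of computations and memories by fingerprints (Lipton, 1990; Blum et al., 1994). The additional ingredient is a way to use almost the whole transition table of a DFA as a random seed. The DFA must forget its working memory whenever it consults this seed. We let the input give the memory back, and arrange that an input which cheats in doing so is rejected by most of the other conjectures.

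Section 2 fixes the terminology and Section 3 gives the upper bounds. Section 4 constructs the sample, and Section 5 derives the consequences for learners. Sections 6 and 7 treat fixed targets and nondeterministic conjectures. Section 8 concludes.

## 2. Definitions

We fix an alphabet $\Sigma=\{0,\dots,k-1\}$ with $k\ge2$. Logarithms are in base 2 unless indicated, and hidden constants may depend on $k$.

A DFA has a partial transition function, and $L(\mathcal A)$ denotes the language of $\mathcal A$. A *safety DFA* is one whose states are all accepting, so its language is prefix-closed. A *sample* is a finite set $S\subseteq\Sigma^*$. Following Avellaneda and Petrenko (2019), an *$n$-conjecture* for $S$ is a DFA with at most $n$ states that accepts all of $S$. It is *simplest* if it is a minimal DFA and no $n$-conjecture has a strictly smaller language.

**Definition 1** *Given $n$, a sample $S$* forces *a string $w\notin S$ if every $n$-conjecture for $S$ accepts $w$. The sample is* $n$-closed *if it forces no string. We write $D(n)$ for the largest size of an $n$-closed sample.*

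One conjecture accepts $\Sigma^*$, so a sample is $n$-closed exactly when all unseen strings are distinguishing. The $n$-closed samples are also the finite sets that are intersections of $n$-state languages. Hence $D(n)$ is the closure dimension of this class.

**Example 1** *Let $n=2$. The sample $\{\epsilon,0,1\}$ is closed, because it is the language of a two-state DFA. The sample $\{\epsilon,0,00\}$ forces $000$, because the run on $00$ closes a cycle of accepting states.*

**Definition 2** *A* test *for a prefix-closed language $P$, with $c$ states and error $\eta$, is a probability distribution on safety DFAs with at most $c$ states such that every string of $P$ is accepted with probability $1$, and every other string with probability at most $\eta$.*

A sample having a test with $n$ states and error less than 1 is $n$-closed.

We prove the upper bounds for all DFAs and the main lower bound with safety DFAs. The results of Sections 3 to 5 therefore also hold if only safety DFAs are allowed, as in the setting of Avellaneda and Petrenko. Requiring total transition functions costs at most one state, which does not affect the estimate of $D(n)$.

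We use two standard hash functions over a prime field $\mathbb F_p$. For a fixed nonzero $v\in\mathbb F_p^d$ and a uniform $a\in\mathbb F_p^d$,
$$\Pr[\langle a,v\rangle=0]=1/p. \tag{1}$$
For $z\in\mathbb F_p^\ell$ and $0\le i<2^\ell$, let $z^{[i]}$ be the product of the $z_j$ such that the $j$th bit of $i$ is 1. For a fixed nonzero $v\in\mathbb F_p^{2^\ell}$ and a uniform $z$,
$$\Pr\Big[\sum_i v_i\,z^{[i]}=0\Big]\le \ell/p. \tag{2}$$
Indeed, the sum is a nonzero polynomial of degree at most $\ell$, and such a polynomial vanishes on at most a fraction $\ell/p$ of the points (Schwartz, 1980).

## 3. Generalization by Pumping

Both upper bounds are standard pumping arguments. The first pumps all automata at once.

**Theorem 3** *We have $\log\log\log D(n)\le(k-1)n\log n+O(n)$.*

**Proof** Consider, up to isomorphism, the transition structures of DFAs with $j\le n$ states, all accessible. Number the states in breadth-first order. Among the $kj$ pairs of a state and a symbol, $j-1$ discover a new state. Each of the others is undefined or leads to one of $j$ states. The number $T$ of structures therefore satisfies
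$$T\le n\,2^{kn}(n+1)^{(k-1)n+1}.$$

Let $R=(n+1)^T$. A sample with at least $k^R$ strings contains a string $w$ of length at least $R$. Two distinct prefixes $x$ and $xy$ of $w=xyz$ have the same outcome, a state or "undefined", in every structure. Every $n$-conjecture then accepts all the strings $xy^iz$, and one of these is outside the sample. Thus $D(n)<k^R$. ■

The second pumps at a random place and needs far fewer examples.

**Theorem 4** *Given a sample $S$ with $|S|\ge k^{2n}$, one can draw a random string outside $S$ that each $n$-conjecture for $S$ accepts with probability at least $1/(2n)$.*

**Proof** A longest string $w\in S$ has length at least $2n$. Choose uniformly a pair $x,xy$ among its $2n$ shortest prefixes, write $w=xyz$, and return $xyyz$. This string is too long to be in $S$. In any $n$-conjecture, at least $n$ of the $n(2n-1)$ pairs consist of two prefixes reaching the same state. For these pairs the returned string is accepted. ■

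## 4. Construction of a Closed Sample

In this section, we construct a sample of almost the size allowed by Theorem 3, together with a test for it. Its longest strings list all the values of a binary counter with $n^{(k-1-o(1))n}$ bits.

Section 4.1 stores a function in a transition table. Section 4.2 checks the counter with a small automaton that uses such a function as an oracle. Section 4.3 combines the automaton and the table without multiplying their sizes, and Section 4.4 sets the parameters.

Throughout, $n$ is sufficiently large and $p$ is the least prime with $p\ge n^{1/30}$. In particular, $p=\Theta(n^{1/30})$.

### 4.1. Storing a function in a table

**Definition 5** *An* $h$-table *is a total deterministic transition structure over $\Sigma$ with an initial state and two other states $\bot_0,\bot_1$, its* exits*, which are absorbing. For each $g\in\Sigma^h$, the string $g0^h$ must lead from the initial state to an exit $\bot_{\tau(g)}$. We say that the table* computes *the function $\tau:\Sigma^h\to\{0,1\}$.*

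**Lemma 6** *Let $r\ge2$, $\rho=\lceil\log r\rceil$, $m=rp$ and $h=2\rho+2p+1$. There are $m^{(k-1)m}$ $h$-tables, each with at most $m+r(2\rho+1)+2$ states, that compute pairwise distinct functions.*

**Proof** Choose distinct names $\nu_1,\dots,\nu_r\in\{0,1\}^\rho$. Besides the exits, a table has three parts.

- A tree has one state for each proper prefix of a name. Its root is initial, and reading $\nu_i$ from the root leads to the state $(i,1)$.
- A grid has the states $(i,j)$ with $1\le i\le r$ and $1\le j\le p$. The symbol 0 leads from $(i,j)$ to $(i,j+1)$ if $j<p$, and from $(i,p)$ to a state $o_i$.
- For each $i$, a path through $\rho+1$ states, starting with $o_i$, spells $1\nu_i$ and leads to $\bot_1$.

All remaining transitions of the tree and the paths lead to $\bot_0$. The $(k-1)m$ transitions from the grid on nonzero symbols lead to arbitrary grid states. This gives the stated numbers of tables and states. From any state, an exit is reached after at most $\rho+p+(\rho+1)\le h$ zeros, so these are $h$-tables.

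Suppose that two tables send $(i,j)$, on a symbol $x$, to different states $(i_1,j_1)$ and $(i_2,j_2)$, with $j_1\le j_2$. The string
$$\nu_i\,0^{j-1}\,x\,0^{p-j_1+1}\,1\,\nu_{i_1}$$
has length at most $h$ and leads the first table to $\bot_1$. If $j_2>j_1$, the second table reads a 0 in $o_{i_2}$. If $j_2=j_1$, then $i_2\ne i_1$ and it reads the wrong name. In both cases it reaches $\bot_0$. Padding the string with zeros gives an argument on which the two functions differ. ■

### 4.2. Counting with an oracle

Let $\Delta$ be a finite alphabet containing $\Sigma$. In a string over $\Delta$, we take the subsequence of symbols from $\Sigma$ and cut it into consecutive groups of $h$ symbols, called *queries*.

**Definition 7** *An* oracle automaton *is a safety DFA $V$ over $\Delta\times\{0,1\}$. To run it with oracle $\tau:\Sigma^h\to\{0,1\}$ on a string over $\Delta$, we pair each symbol with the* answer *$\tau(g)$, where $g$ is the last query completed before that symbol. The answer is $0$ if there is no such query. An* oracle test *is defined as in Definition 2, with a distribution on pairs $(V,\tau)$.*

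Suppose that for each large $n$ we have distinct functions $\tau_0,\dots,\tau_{M-1}:\Sigma^h\to\{0,1\}$. We call this family *explicit* if $h\le3p$, $2^n\le M\le2^{n^2}$, and one algorithm computes $h$ and $M$ from $n$, and $\tau_\theta(g)$ from $(n,\theta,g)$, in space polynomial in $n$. Hidden constants below may depend on this algorithm.

**Lemma 8** *For an explicit family, there is a finite prefix-closed language $P$, over an alphabet $\Delta$ independent of $n$, such that*
$$\log\log|P|\ge M\,2^{-O(\log^2n)}.$$
*It has an oracle test with $O(p^{12})$ states and error $O((\log n)/p)$ whose oracles belong to the family.*

**Proof** We define a hash function for the counter, then the language, then the test.

*The hash function.* We use a variant of the powering construction of Alon et al. (1992). Put
$$E=\lfloor\log_pM\rfloor,\qquad \ell_1=\lceil\log E\rceil,\qquad e=E-\ell_1,\qquad K=p^{e-1}.$$
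Then $\ell_1=O(\log n)$ and $K\ge Mp^{-\ell_1-2}\ge M\,2^{-O(\log^2n)}$.

Represent $\mathbb F_{p^e}$ as $\mathbb F_p^e$, using the lexicographically first monic irreducible polynomial of degree $e$. The base-$p$ digits of a *seed* $\theta<p^E$ describe a pair $(\alpha,z)\in\mathbb F_{p^e}\times\mathbb F_p^{\ell_1}$. For $0\le\sigma<K$, define
$$f_\theta(\sigma)=\sum_{i<e}(\alpha^\sigma)_i\,z^{[i]}\in\mathbb F_p,$$
where $\alpha^0=1$. If $v\in\mathbb F_p^K$ is nonzero, then $\sum_\sigma v_\sigma\alpha^\sigma$ vanishes for fewer than $K$ of the $p^e$ values of $\alpha$. By linearity and (2), a uniform seed satisfies
$$\Pr\Big[\sum_{\sigma<K}v_\sigma f_\theta(\sigma)=0\Big]\le\frac{\ell_1+1}{p}. \tag{3}$$

*The language.* Algorithm 1 emits an infinite sequence of commands. We call one iteration of its outer loop a *round*.

```
Algorithm 1: Emitting the commands
Input: an integer n
repeat forever
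    for σ = 0, ..., K − 1 do
        emit bit
        for θ' = 0, ..., p^E − 1 do
            emit start
            foreach g ∈ Σ^h do
                emit the h symbols of g
                emit ask_b, where b = τ_θ'(g)
            emit add exactly f_θ'(σ) times     // a number in 0, ..., p − 1
    emit end
```

All variables have polynomially many bits. The irreducible polynomial can be found by exhaustive search, and powers by repeated multiplication. The algorithm can therefore be run by a fixed deterministic one-tape Turing machine in space polynomial in $n$. We let this machine emit one command per step, determined by its control state, using an extra command `idle` when it has nothing to emit.

Write its configurations $C_0,C_1,\dots$ as strings of length $2^\ell$ over a fixed alphabet $\Gamma$, where $\ell=O(\log n)$ and the control state is attached to the scanned cell. Then $C_{t+1}[i]$ is a fixed function of $C_t[i-1]$, $C_t[i]$ and $C_t[i+1]$, cells out of range being blank.

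The strings of $P$ have the following format.

- A *record* is an address of $\ell$ bits, least significant first, followed by a symbol of $\Gamma$.
- A *frame* is a sequence of records, ending at the first one whose address is all ones, followed by one command.
- In a frame, the commands `bit` and `end` each have two variants, marked 0 and 1.

The alphabet $\Delta$ is the disjoint union of the two address bits, $\Gamma$, and the commands with their variants. Thus symbols of $\Sigma$ occur only as commands. Frames and rounds are numbered from 0.

Let $P$ be the set of prefixes of sequences of frames in which no check of Table 1 fails. Only checks whose position has been reached are taken into account, so $P$ is prefix-closed.

**Table 1:** The checks defining $P$.

| Ref | Position | Requirement |
|---|---|---|
| (C1) | End of an address | It is the previous address plus 1 modulo $2^\ell$, or 0 if it is the first. |
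| (C2) | End of the last record of frame $t$ | The $\Gamma$-symbols of the frame spell $C_t$. |
| (C3) | Command of frame $t$ | It is the command emitted in $C_t$, in either variant. |
| (C4) | Command `end` of round $i$ | The marks of the $K$ commands `bit` in this round spell $i$, least significant bit first, and are not all ones. |

Check (C1) bounds the length of a frame. Check (C3) makes the commands follow Algorithm 1, and (C4) fails at the latest in round $2^K-1$. Hence $P$ is finite. On the other hand, the first $2^K-1$ rounds can be completed with any marks on their commands `end`. So $|P|\ge2^{2^K-1}$, and $\log\log|P|\ge K-1$.

*The test.* Draw $a,z'\in\mathbb F_p^\ell$ and a seed $\theta$ uniformly and independently. The oracle is $\tau_\theta$, while $a$ and $z'$ are built into the transitions of $V$.

The automaton checks the format exactly, using a counter with $O(\ell)$ values. For each of (C1), (C2) and (C4), it has three registers over $\mathbb F_p$, called *expected*, *seen* and *next*. While reading an address, a configuration or a counter value, it accumulates the hash of this object in *seen* and the hash of its successor in *next*. At the position of the check, it rejects if *seen* differs from *expected*. Otherwise it copies *next* into *expected* and clears the other two registers. Initially, the three registers *expected* hold the hashes of $0$, $C_0$ and $0$.

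The hashes are computed as follows.

- An address $x$ has hash $\langle a,x\rangle$. The bits of its successor are obtained with a carry bit.
- We embed $\Gamma$ in $\mathbb F_p$ and give a configuration $C$ the hash $\sum_iC[i]\,z'^{[i]}$. One more register computes $z'^{[i]}$ while address $i$ is read, and another retains $z'^{[i-1]}$. The automaton remembers the two preceding $\Gamma$-symbols. It can thus add the successor's term for cell $i-1$ on reading $C[i]$, and the term for the last cell on reading that cell. It also remembers the control state seen in the frame, and uses it for (C3).
- A counter value $x\in\{0,1\}^K$ has hash $\sum_\sigma x_\sigma f_\theta(\sigma)$. On `bit`, the automaton stores the mark $x_\sigma$ and, using a carry, the bit $x'_\sigma$ of the successor. On `start`, it raises a flag. On `ask_b`, it lowers the flag if the oracle's answer is not $b$. On `add`, if the flag is raised, it adds $x_\sigma$ to *seen* and $x'_\sigma$ to *next*. On `end`, it also rejects if the carry shows that $x$ is all ones.

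The last procedure is correct as long as the commands follow Algorithm 1. The flag survives the queries for $\theta'$ exactly when $\tau_{\theta'}=\tau_\theta$, that is, when $\theta'=\theta$. So for each $\sigma$, exactly $f_\theta(\sigma)$ commands `add` take effect.

There are eleven registers, one counter and a constant amount of other memory. This gives $O(\ell p^{11})=O(p^{12})$ states.

By induction, as long as no check has failed, each register *expected* holds the hash of the required object. Thus $V$ accepts all of $P$.

For a fixed $w\notin P$, consider the first failure, taking (C3) before (C4) when they share a position. A format error, a wrong command or an all-ones counter is detected with certainty. In the other cases, the earlier checks guarantee that the object read has the correct length and is hashed as described. It differs from the required object, and neither of the two depends on the random choices. By (1), (2) and (3), their hashes agree with probability $O((\log n)/p)$. ■

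### 4.3. Removing the oracle

The product of $V$ with a table would leave only a small fraction of the $n$ states for the table. We use a single copy of the table instead. Each query is repeated once for every possible content of the working memory, and each repetition is followed by a description of that content. The DFA enters the table only at the repetition that will restore its own memory. A random tag hides which repetition this is.

**Lemma 9** *Let $P$ be as in Lemma 8, and suppose that every function of the family is computed by an $h$-table with at most $N$ states. Then there is a prefix-closed sample $S\subseteq\Sigma^*$ with $|S|\ge|P|$ that has a test with $N+O(p^{29})$ states and error $O((\log n)/p)$.*

**Proof** Let the oracle test have state set $\{1,\dots,c\}$, with $c=O(p^{12})$, and error $\eta$.

*The sample.* A *label* is a triple $(q,y,t)\in\{1,\dots,c\}\times\mathbb F_p\times\mathbb F_p$, and $t$ is its *tag*. Order the labels and give them distinct binary names of length $\lceil\log(cp^2)\rceil$. A *block* is a string over $\Sigma$ of length
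$$\lambda=3h+1+\lceil\log(cp^2)\rceil=O(p).$$
Assign distinct blocks $[d]$ to the symbols $d\in\Delta$. The *slot* for a query $g$ and a label $j$ is the block
$$g\;0^h\;1^{h+1}\;\mathrm{name}(j).$$

To encode a string over $\Delta$, replace each symbol $d$ by $[d]$. After every symbol that completes a query $g$, insert the slots for $g$ and all the labels, in order. This encoding can be parsed uniquely from left to right.

Call $u\in\Sigma^*$ *correct* if it consists of whole blocks and is a prefix of the encoding of a string in $P$. Put
$$S=\{uv:\ u\text{ is correct and }|v|<\lambda\}.$$
This set is finite and prefix-closed, and $|S|\ge|P|$.

*The automaton.* Draw $(V,\tau)$ from the oracle test. Independently draw a uniform $a\in\mathbb F_p^h$ and a uniform tag $t_0\in\mathbb F_p$. We regard $\Sigma$ as a subset of $\mathbb F_p$ and hash a query $g$ to $\langle a,g\rangle$. The safety DFA has three modes and starts in the first.

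1. *Simulation.* It stores the state $q$ of $V$, the current answer $b$, and the length and partial hash $y$ of the unfinished query. It reads a block. At the end of the block, it rejects unless the block is some $[d]$ for which $V$ has a transition on $(d,b)$. It then updates the stored values. If $d$ completes a query, it proceeds through the labels in order, using mode 3 for the label $(q,y,t_0)$ and mode 2 for the others. After the last label it returns to mode 1 with an empty query.

2. *Checking.* It stores $q,y,b$ and the current label $j$, and reads a block. At the end of the block, it rejects unless the first $h$ symbols have hash $y$ and the remainder is $0^h1^{h+1}\mathrm{name}(j)$.

3. *Consultation.* It forgets everything and begins the block in the initial state of the table for $\tau$. On reaching $\bot_b$, it remembers $b$ and waits for $h+1$ consecutive ones. It then reads the name of a label $j=(q,y,t)$, restores $q$ and $y$ from it, and continues after label $j$ with answer $b$. While it reads the name, nonzero symbols count as 1, and an unassigned name counts as that of the first label. It never rejects in this mode.

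Mode 1 needs $O(chp\lambda)$ states. Mode 2 also keeps a position, a running hash and a mismatch flag, and needs $O(cp\cdot cp^2\cdot\lambda p)$ states. Mode 3 needs $N+O(h+cp^2)$ states. The total is $N+O(p^{29})$.

*Strings in $S$.* Consider a correct slot read in mode 3. The table reaches $\bot_{\tau(g)}$ within $g0^h$. This string contains no $h+1$ consecutive ones and ends in 0, so the wait ends exactly before the name. That name is the name of $(q,y,t_0)$, and the memory is restored with the right answer.

By induction, the DFA survives every correct string $u$, simulates $V$ faithfully on it, and is then about to begin a block. It rejects only after reading a whole block in mode 1 or 2. It therefore survives any $\lambda-1$ further symbols, and accepts all of $S$.

*Strings outside $S$.* Fix $w\notin S$ and let $u$ be its longest correct prefix. In $w$, it is followed by a whole block $B$, and $uB$ is not correct. There are two cases, and which one occurs depends only on $u$.

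Suppose that a symbol block is due, so that $u$ encodes some $w_0\in P$. If $B$ encodes no symbol, the DFA rejects. If $B=[d]$, then $w_0d\notin P$. The DFA survives only if $V$ with oracle $\tau$ accepts $w_0d$, which has probability at most $\eta$.

Suppose that the slot for a query $g$ and a label $j$ is due. Both are determined by $u$, and $B$ differs from this slot. The tag of $j$ equals $t_0$ with probability $1/p$. If it does not, the DFA reads $B$ in mode 2. It then survives only if $B$ begins with some $g'\in\Sigma^h\setminus\{g\}$ having the same hash as $g$. By (1), the total probability of survival is at most $2/p$.

The error is thus at most $\max(\eta,2/p)$. ■

### 4.4. Choosing the parameters

**Theorem 10** *For fixed $k\ge2$ and all sufficiently large $n$, there is a prefix-closed sample $S$ with*
$$\log\log\log|S|\ge(k-1)n\log n-o(n)$$
*that has a test with $n$ states and error $n^{-1/31}$.*

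**Proof** Apply Lemma 6 with
$$r=\left\lfloor\frac{n-p^{29}\lceil\log n\rceil}{p+2\lceil\log n\rceil+1}\right\rfloor.$$
The tables have at most $n-p^{29}\lceil\log n\rceil+2$ states, and $h\le3p$. Since $m=rp=n-O(n^{29/30}\log n)$, their number $M$ satisfies
$$\log M=(k-1)m\log m=(k-1)n\log n-O(n^{29/30}\log^2n).$$

Let the base-$m$ digits of $\theta<M$ list the freely chosen transitions of table $\theta$. The resulting family of functions is explicit. Lemmas 8 and 9 give a sample with $\log\log\log|S|\ge\log M-O(\log^2n)$. Its test adds $O(p^{29})$ states to a table, so it has at most $n$ states for large $n$. Its error is $O(n^{-1/30}\log n)$, which is eventually at most $n^{-1/31}$. ■

## 5. Number of Examples

We first return to simplest conjectures.

**Corollary 11** *For fixed $k\ge2$, we have $\log\log\log D(n)=(k-1)n\log n+O(n)$. Moreover, the sample of Theorem 10 has a distribution on its simplest $n$-conjectures under which every unseen string is accepted with probability at most $n^{-1/31}$.*

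**Proof** The estimate follows from Theorems 3 and 10. There are finitely many $n$-state languages, so the language of each DFA in the test includes that of a simplest $n$-conjecture. Replacing each DFA by such a conjecture does not increase any acceptance probability. ■

A learner is not obliged to use conjectures, or to be certain of its answers. A *generator* is any map, possibly randomized, from finite sequences of examples to strings. It may depend on $n$ and need not be computable.

Let $t_\beta(n)$ be the least $t$ for which some generator has the following property. For every infinite language $L$ of a DFA with at most $n$ states, and every sequence of at least $t$ distinct strings of $L$, it returns an unseen string of $L$ with probability at least $\beta$. The case $\beta=1$ corresponds to uniform generation in the sense of Li et al. (2024).

**Corollary 12** *Fix $k\ge2$. If $\beta\le1/(2n)$, then $t_\beta(n)\le k^{2n}$. If $n$ is sufficiently large and $n^{-1/31}<\beta\le1$, then*
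$$\log\log\log t_\beta(n)=(k-1)n\log n+O(n),$$
*uniformly in $\beta$.*

**Proof** The first statement follows from Theorem 4. A generator that returns a forced string whenever one exists shows that $t_\beta(n)\le D(n)+1$.

For the lower bound, give any generator the sample $S$ of Theorem 10 in a fixed order. Draw a DFA from its test, independently of the generator. The output is unseen and accepted with probability at most $n^{-1/31}$. By averaging, the same bound holds for some fixed DFA $\mathcal A$ in the support. The language $L(\mathcal A)$ contains $S$, and it is infinite because $S$ contains a string of length at least $n$. Hence $t_\beta(n)>|S|$. ■

## 6. Fixed Targets

We now fix the target and let the state bound grow. For a nonempty regular language $L$, let $D_L(n)$ be the largest size of an $n$-closed sample contained in $L$.

Take a DFA for $L$ with $q$ states, each lying on an accepting run. We use the usual growth dichotomy (see Szilard et al., 1992). If some state has two loops whose labels begin with different symbols, then $L$ has *exponential growth*. Otherwise every strongly connected component is a simple cycle or a single state without a loop. Then $L$ has $O(t^q)$ strings of length less than $t$, and we say that it has *polynomial growth*.

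**Theorem 13** *Let $L$ be a fixed nonempty regular language, with $q$ as above. Hidden constants may depend on $L$.*

1. *If $L$ has polynomial growth and $n\ge q$, then*
$$|L\cap\Sigma^{<n}|\le D_L(n)\le|L\cap\Sigma^{<q^2n+q}|=O(n^q).$$
2. *If $L$ has exponential growth, then $\log\log\log D_L(n)=\Theta(n\log n)$. The lower bound is attained by samples having a distribution on $n$-conjectures under which each unseen string is accepted with probability $O(n^{-1/31})$.*

**Proof** For the first statement, both $L$ and $\Sigma^{<n}$ have DFAs with at most $n$ states, so their intersection is $n$-closed.

An accepting run of length at least $q^2n+q$ spends at least $qn$ consecutive steps in one cycle. Its label therefore has the form $ux^nv$ with $x\ne\epsilon$. In any DFA with at most $n$ states accepting this string, the state reached by $ux^n$ lies on a cycle of the action of $x$, of length at most $n$. That DFA also accepts $ux^{n+j\,n!}v$ for all $j\ge0$. So no $n$-closed sample contains such a string.

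For the second statement, the upper bound is Theorem 3. For the lower bound, choose $u,v$ and nonempty $x,y$ with different first symbols such that $u\{x,y\}^*v\subseteq L$. Let $\varphi$ be the morphism with $\varphi(0)=x$ and $\varphi(1)=y$. For a nonempty prefix-closed $X\subseteq\{0,1\}^*$, let $\widehat X$ be the set of prefixes of $u\varphi(X)$, and put
$$X'=L\cap\widehat X\,\Sigma^{\le|v|}.$$

A safety DFA for $X$ with $n'$ states yields a DFA for $X'$ with $O(n')$ states. We replace its transitions by paths spelling $x$ or $y$, prepend a path for $u$, allow $|v|$ further symbols after leaving $\widehat X$, and take the product with the DFA for $L$.

Choose $n'=\Theta(n)$ so that this construction uses at most $n$ states. Let $S$ be the binary sample of Theorem 10 for $n'$, and apply the construction to each DFA of its test. We obtain a distribution on $n$-conjectures for the finite set $S'\subseteq L$. Moreover, $|S'|\ge|S|$, because $u\varphi(S)v\subseteq S'$.

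Let $w\notin S'$. If $w\notin L$, it is always rejected. Otherwise $|w|>|v|$, and we let $w_1$ be $w$ without its last $|v|$ symbols. Then $w\in X'$ exactly when $w_1\in\widehat X$.

If $w_1$ is not a prefix of any $u\varphi(t)$, then $w$ is again always rejected. In the remaining case, take the shortest such $t$. All others extend it, since $x$ and $y$ begin differently. Thus $w\in X'$ exactly when $t\in X$. In particular $t\notin S$, and $w$ is accepted with probability at most $(n')^{-1/31}$. ■

When $L$ is prefix-closed, all DFAs constructed in this proof are safety DFAs.

## 7. Nondeterministic Conjectures

The construction uses a table only through its initial state and its exits. It can therefore exploit the larger description of a nondeterministic finite automaton (NFA). Define $D^{\mathrm{NFA}}(n)$ as in Definition 1, with NFAs as conjectures.

**Theorem 14** *For fixed $k\ge2$, we have $\log\log\log D^{\mathrm{NFA}}(n)=\Theta(n^2)$.*

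**Proof** There are at most $2^{kn^2+n}$ choices of transitions and initial states, and each has at most $2^n$ reachable sets of states. The proof of Theorem 3, applied to these sets, gives the upper bound.

For the lower bound, let $r=2^\rho$ satisfy $n/16<r\le n/8$, and put $h=2\rho+1$. We read all nonzero symbols as 1. Each function $F:\{0,1\}^\rho\times\{0,1\}^\rho\to\{0,1\}$ defines $\tau(uxv)=F(u,v)$, where $|u|=|v|=\rho$ and $x$ is one symbol. These $M=2^{r^2}$ functions form an explicit family. Apply Lemmas 8 and 9, with complete decision trees of depth $h$ as tables.

Now replace each decision tree by the following fragment. A binary tree reads $u$. On the next symbol, the fragment moves to all states $(v,F(u,v))$ with $v\in\{0,1\}^\rho$. A state $(dv',b)$, with $d\in\{0,1\}$, can only read $d$ and move to $(v',b)$. The state $(\epsilon,b)$ is the exit $\bot_b$.

This fragment has at most $6r$ states. Some run survives each of the first $h$ symbols. After $h$ symbols exactly one run remains, in the same exit as the decision tree. Since all states are accepting, the replacement preserves the language. The resulting NFAs have at most $6r+O(p^{29})\le n$ states, and the sample satisfies $\log\log\log|S|\ge r^2-O(\log^2n)$. ■

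## 8. Conclusions

Over a fixed alphabet of at least two symbols, a bound of $n$ states can leave the membership of every unseen string undetermined after triply exponentially many positive examples. We determined the triple logarithm of this number up to an additive $O(n)$, and showed that the same estimate holds for randomized generation with any success probability above $n^{-1/31}$. For a fixed regular target, the largest closed sample is either polynomial or triply exponential in $n$.

The exponent $1/31$ has not been optimized. Theorem 4 shows that it cannot exceed 1, and its best value remains open. Our samples are also highly structured, and the results make no claim about samples drawn at random.
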